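\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\epr}{\varepsilon_{\mathrm{pr}}}
\newcommand{\els}{\varepsilon_{\mathrm{LS}}}
\newcommand{\eit}{\varepsilon_{\mathrm{iter}}}
\newcommand{\esr}{\varepsilon_{\mathrm{sr}}}
\newcommand{\ur}{\mathfrak{u}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\RD}{\operatorname{RD}}
\allowdisplaybreaks

\title{Optimal Error Tolerances for Finite-Precision\\ Gram-Schmidt Walks}
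\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gram-Schmidt Walk signs $n$ vectors from the unit ball of $\R^m$ so that their signed sum is $1$-subgaussian, provided that its arithmetic is exact. Anand, van den Brand and Chen recently showed that errors in the branch probabilities, the least-squares solves and the updates cost at most $O(n^{3/2}\epr+n\els+n^2\eit)$, and that the last term is needed. We prove a stronger moment generating function bound and matching lower bounds. For error budgets in $[0,1]$, the worst-case subgaussian norm in their model has order exactly
\[
1+\min\{\sqrt{n\epr},\sqrt m\}+\sqrt n\,\els+n\epr\els+\min\{n^2\eit,n\}.
\]
Our bound also covers stochastic rounding. To keep the subgaussian norm bounded, the iterate must be stored with $2\log_2n-O(1)$ bits under round-to-nearest but only $\log_2n-O(1)$ bits under stochastic rounding, and these amounts suffice. Finally, we give a floating-point implementation whose updates meet the smaller count and which needs no assumption on the rank or conditioning of the input.
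\end{abstract}

\section{Introduction}

Many sampling tasks ask for a random split of a dataset into two parts that agree on a large family of statistics. Examples include assigning treatments in an experiment \citep{hssz} and halving a point set to compress it \citep{carrell}. In the language of discrepancy, the data are the columns of a matrix $B=[b_1,\dots,b_n]\in\R^{m\times n}$ with $\norm{b_i}\le1$. One rounds a point $z_0\in[-1,1]^n$ to a vertex $z\in\{-1,1\}^n$, and wants the vector
\[
D:=B(z-z_0)
\]
to be small in every direction of interest.

The Gram-Schmidt Walk of \citet{bdgl} does this with at most $n$ random steps in the cube. Each step solves a least-squares problem, finds where the resulting line leaves the cube, and jumps to one of the two exit points. \citet{hssz} proved that its output obeys
\begin{equation}\label{eq:exact}
\E\exp\inner{D,v}\le\exp\bigl(\tfrac12\norm v^2\bigr)\qquad\text{for all }v\in\R^m .
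\end{equation}

On a computer, every part of a step is inexact. \citet{abc} introduced a model for this, with an error budget $\els$ for the least-squares solve, $\epr$ for the branch probability, and $\eit$ for each updated coordinate. The errors may be biased and may depend on the past. They proved that \eqref{eq:exact} survives with an extra term of order $(n^{3/2}\epr+n\els+n^2\eit)\norm v$ in the exponent, and that the term $n^2\eit$ cannot be removed. This leaves open the true cost of the other two errors. It also leaves open whether an actual rounding mode can accumulate error quadratically, as their adversary does. We answer both questions.

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{Sharp concentration.} We replace $n^{3/2}\epr$ by $\min\{n\epr,\sqrt{n\epr},\sqrt m\}$. We show that least-squares error adds $\sqrt n\,\els$ to the Gaussian scale, and that it causes bias only through the product $n\epr\els$ (Theorem~\ref{thm:main}). Matching constructions determine the worst-case bias and subgaussian norm up to universal constants, in all five parameters at once (Theorem~\ref{thm:tight}).
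\item \textbf{Sharp precision requirements.} Round-to-nearest does accumulate error quadratically on some inputs, and stochastic rounding halves the number of bits needed for the iterate (Theorem~\ref{thm:bits}). The smaller count is attained by a floating-point implementation for matrices of arbitrary rank and condition number (Corollary~\ref{cor:impl}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Error source & \citet{abc} & This paper (optimal)\\
\hline
Branch probability & $n^{-3/2}$ & $n^{-1}$\\
Least-squares image & $n^{-1}$ & $n^{-1/2}$\\
Update, independent and centered & $n^{-2}$ & $n^{-1}$\\
Update, arbitrary & $n^{-2}$ & $n^{-2}$\\
\hline
\end{tabular}
\caption{Order of the error per step under which $\norm D_{\psi_2}=O(1)$ is guaranteed in every dimension.}
\end{table}

\subsection{Related Works}

\textbf{Gram-Schmidt walk.} The walk was designed by \citet{bdgl} to make the theorem of \citet{ban} algorithmic. \citet{hssz} obtained \eqref{eq:exact} by splitting a run into pivot phases that act on orthogonal subspaces. The work closest to ours is \citet{abc}, which carries that argument over to perturbed walks. We use the phase geometry of the former paper. From the latter we take the error model, the idea of absorbing the pivot's update error into the step length, the routine for computing endpoints, and the lower bound construction for $\eit$. We replace the backward induction used in both papers by an entropy argument.

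\textbf{Algorithmic discrepancy theory.} Other subgaussian samplers are now available, including the linear-time online algorithm of \citet{adenali} and the $1$-subgaussian Ising model of \citet{gsz}. The Koml\'os conjecture was proved by \citet{gfl}, and \citet{ac} find a coloring of constant discrepancy using numbers with polylogarithmically many bits. These results concern different algorithms and do not bound the error tolerance of the Gram-Schmidt Walk.

\textbf{Finite precision and stochastic rounding.} It is well known that round-to-nearest can stagnate by discarding small increments, whereas stochastic rounding produces conditionally centered errors to which martingale inequalities apply \citep{chm,croci}. Our precision results use both observations.

\textbf{Entropy and concentration.} Deriving concentration from Pinsker's inequality and the chain rule for relative entropy is the transportation method of \citet{marton}. The duality between such estimates and moment generating function (MGF) bounds is due to \citet{bg}; see also \citet{blm}. We apply the method to the overlapping time intervals on which the pivots are alive.

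\section{Preliminaries and Notation}

Let $[n]=\{1,\dots,n\}$, and let $x(i)$ be the $i$th entry of a vector $x$. Unmarked norms are Euclidean for vectors and spectral for matrices, and $r$ is the rank of $B$. For a random vector $X$, the (uncentered) subgaussian norm $\norm X_{\psi_2}$ is the infimum of all $K>0$ such that $\E\exp(\inner{X,v}^2/K^2)\le2$ for every unit vector $v$. Since $e^x\ge1+x$, every unit vector $v$ satisfies $\E\inner{X,v}^2\le\norm X_{\psi_2}^2$.

\begin{fact}[\citealp{abc}, Lemma A.2]\label{fact:orlicz}
Let $\sigma>0$ and $a\ge0$. If $\E\exp\inner{X,v}\le\exp(\frac12\sigma^2\norm v^2+a\norm v)$ for all $v$, then $\norm X_{\psi_2}\le\sqrt6\,\sigma+a/\sqrt{\log2}$.
\end{fact}

The same hypothesis gives $\norm{\E X}\le a$, by letting $v\to0$. We also use Hoeffding's lemma: if $X$ takes values in an interval of length $2c$, then $\E e^{\theta(X-\E X)}\le e^{\theta^2c^2/2}$ for all real $\theta$.

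\textbf{Gram-Schmidt Walk.} The walk starts at $z_1=z_0$. At iteration $t$, the coordinates in $A_t=\{i:|z_t(i)|<1\}$ are \emph{active} and the others are \emph{frozen}. While $A_t\ne\emptyset$, the exact walk does the following.
\begin{enumerate}[itemsep=1pt]
\item Keep the previous pivot if it is active. Otherwise draw the pivot $p_t$ uniformly from $A_t$.
\item Let $u_t$ minimize $\norm{Bu}$ among vectors $u$ supported on $A_t$ with $u(p_t)=1$.
\item Find the interval $[-\delta_t^-,\delta_t^+]$ of all $\delta$ with $z_t+\delta u_t\in[-1,1]^n$.
\item Take $\delta_t=\delta_t^+$ with probability $\delta_t^-/(\delta_t^++\delta_t^-)$, and $\delta_t=-\delta_t^-$ otherwise. Set $z_{t+1}=z_t+\delta_tu_t$.
\end{enumerate}
A \emph{phase} is a maximal run of iterations with the same pivot.

\textbf{Floating-point numbers.} We use binary numbers with $L\ge2$ significand bits, counting the leading bit, and put $\ur=2^{-L}$. As in \citet{abc}, overflow and underflow are excluded. Consecutive numbers in $[\frac12,1]$ are $\ur$ apart. Stochastic rounding sends $x$ to one of its two neighboring numbers, using fresh randomness, so that $\E\SR(x)=x$. It fixes representable numbers and satisfies $|\SR(x)-x|\le2\ur|x|$.

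The previous best guarantee is stated in the \emph{bounded-error model}, which we recall in Section~\ref{sec:model}.

\begin{theorem}[\citealp{abc}, Theorem 2.3]\label{thm:old}
In the bounded-error model, for all $v\in\R^m$,
\[
\log\E\exp\inner{D,v}\le\tfrac12\norm v^2+\bigl(n^{3/2}(2\epr+\eit)+2n\els+n(n+1)\eit\bigr)\norm v .
\]
\end{theorem}

\subsection{Technical Contributions}

We add two parameters to this model. The first, $\esr$, bounds an additional update error whose coordinates are independent and centered. The second, $\Lambda$, bounds the total $\ell_1$ norm of the arbitrary update errors. The bounded-error model is the case $\esr=0$ and $\Lambda=\frac12n(n+1)\eit$.

\begin{theorem}[Main theorem]\label{thm:main}
In the model of Section~\ref{sec:model}, put $\rho=2\epr+\eit$. For all $v\in\R^m$,
\[
\E\exp\inner{D,v}\le\exp\bigl(\tfrac12\sigma^2\norm v^2+a\norm v\bigr),
\]
where
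\[
\sigma=1+\sqrt n\,\els+n\esr,\qquad
a=\underbrace{2\min\bigl\{n\rho,\sqrt{2n\rho},\sqrt r\bigr\}}_{\text{pivot drift}}
+\underbrace{2n\epr\els}_{\text{interaction}}
+\underbrace{\Lambda}_{\text{biased updates}} .
\]
\end{theorem}

With no errors this is \eqref{eq:exact}, including the constant. If the only errors are inexact solves and stochastic rounding, then $a=0$, so the output is centered and $\sigma$-subgaussian. The proof also recovers Theorem~\ref{thm:old} itself for $n\ge4$; see Remark~\ref{rem:old}. Our next result shows that the bound has the right order throughout the bounded-error model.

\begin{theorem}[Worst-case bias and subgaussian norm]\label{thm:tight}
Let $m\ge1$, $n\ge8$ and $\epr,\els,\eit\in[0,1]$, and set
\[
\Phi=\min\{n\epr,\sqrt{n\epr},\sqrt m\}+n\epr\els+\min\{n^2\eit,n\}.
\]
Take suprema over all $m\times n$ matrices with columns in the unit ball, all starting points, and all walks with uniformly random pivots in the bounded-error model. Then, with universal implied constants,
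\[
\sup\norm{\E D}=\Theta(\Phi),\qquad
\sup\norm D_{\psi_2}=\Theta\bigl(1+\sqrt n\,\els+\Phi\bigr).
\]
If $m>n$, this remains true when the matrices are required to have full column rank.
\end{theorem}

The lower bound $\min\{n^2\eit,n\}$ is due to \citet[Theorem 2.4]{abc}, and uses errors chosen by an adversary. To isolate the effect of a real rounding mode, define the \emph{rounded walk} as follows. It computes each step exactly, using the minimizer $u_t$ of least norm, and then rounds each coordinate of $z_t+\delta_tu_t$ to $L$ bits.

\begin{theorem}[Precision thresholds]\label{thm:bits}
Let $n\to\infty$ and $L=L(n)\ge2$. For the rounded walk, consider the supremum of $\norm D_{\psi_2}$ over all matrices with $n$ columns in the unit ball and all representable starting points.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Under round-to-nearest, it stays bounded if and only if $L\ge2\log_2n-O(1)$.
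\item Under stochastic rounding, it stays bounded if and only if $L\ge\log_2n-O(1)$.
\end{enumerate}
\end{theorem}

The smaller count survives when endpoints and probabilities are rounded too. Say that a solver has \emph{backward error} $\eta$ if, asked to minimize $\norm{Mx+b}$, it returns an exact minimizer of $\norm{(M+E)x+b+f}$ for some $\norm E\le\eta\norm M$ and $\norm f\le\eta\norm b$.

\begin{corollary}[Implementation without a condition number]\label{cor:impl}
Let $0<\tau\le1$, and let $B$ and $z_0$ be representable, with $\norm{b_i}\le1$. Suppose that $L\ge\log_2(n/\tau)+7$ and that the solver has backward error $\eta\le\tau^{3/2}/(72n)$. The implementation in Appendix~\ref{sec:constants} computes endpoints, probabilities and updates in $L$-bit arithmetic, and satisfies
\[
\E\exp\inner{D,v}\le\exp\bigl(\tfrac12(1+\tau)^2\norm v^2+\tau\norm v\bigr)\qquad\text{for all }v\in\R^m .
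\]
\end{corollary}

To compare, suppose that the solver also works with $L$ bits and has $\eta=C_{\mathrm{LS}}\ur$, where $C_{\mathrm{LS}}\ge1$ depends on the solver and on the dimensions of the systems. (Ours have $m+n$ rows.) For fixed $\tau$, \citet[Corollary B.7]{abc} ask for $\log_2(n^2+nC_{\mathrm{LS}}\kappa_\star)+O(1)$ bits, where $\kappa_\star$ bounds the condition numbers of all active systems. We ask for $\log_2(nC_{\mathrm{LS}})+O(1)$ bits, at the price of the factor $1+\tau$ in the scale.

\section{Finite-Precision Gram-Schmidt Walk}\label{sec:model}

\paragraph{Error sources.}
Let $T$ be the number of iterations and $z=z_{T+1}$ the output. Let $\F_1\subseteq\dots\subseteq\F_{n+1}$ be the filtration in which $\F_t$ records everything that happens before the branch of iteration $t$ is drawn. In particular, $\F_t$ determines the state, pivot, direction and endpoints of that iteration. We assume the following for $t\le T$, with deterministic budgets.
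\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item \emph{State.} The iterate stays in $[-1,1]^n$, frozen coordinates never move, and $A_{t+1}\subsetneq A_t$. A pivot is kept until it freezes. For the upper bounds, new pivots may be chosen from $A_t$ by any rule.
\item \emph{Direction.} The computed direction $\hat u_t$ is supported on $A_t$, has $\hat u_t(p_t)=1$, and satisfies $\norm{B(\hat u_t-u_t)}\le\els$. Here $u_t$ is an exact minimizer for the realized $A_t$ and $p_t$.
\item \emph{Branch.} The step $\hat\delta_t$ is $\hat\delta_t^+$ or $-\hat\delta_t^-$, where $0<\hat\delta_t^\pm\le1\mp z_t(p_t)$. Given $\F_t$, the probability of the positive branch is within $\epr$ of $\hat\delta_t^-/(\hat\delta_t^++\hat\delta_t^-)$.
\item \emph{Update.} We have $z_{t+1}=z_t+\hat\delta_t\hat u_t+\beta_t+\xi_t$, with $\beta_t$ and $\xi_t$ supported on $A_t$. The vectors $\beta_t$ are arbitrary subject to $\norm{\beta_t}_\infty\le\eit$ and $\sum_t\norm{\beta_t}_1\le\Lambda$. Given $\F_t$ and $\hat\delta_t$, the entries of $\xi_t$ are independent, centered, and at most $\esr$ in absolute value.
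\end{enumerate}
By (M1), $T\le n$ and $|A_t|\le n-t+1$, so $\Lambda=\frac12n(n+1)\eit$ is always valid. Taking this $\Lambda$ and $\xi_t=0$ gives the model of \citet{abc}, which we call the bounded-error model. Sums over iterations run from $1$ to $n$, and all their terms are zero after iteration $T$.

Write $\Delta_t=z_{t+1}(p_t)-z_t(p_t)=\hat\delta_t+\beta_t(p_t)+\xi_t(p_t)$ for the displacement of the pivot. Since $\hat\delta_t^++\hat\delta_t^-\le2$,
\begin{equation}\label{eq:drift}
\bigl|\E[\hat\delta_t\mid\F_t]\bigr|\le2\epr,\qquad
\bigl|\E[\Delta_t\mid\F_t]\bigr|\le\rho .
\end{equation}

\paragraph{Analysis framework.}
Let $V_0$ be the column space of $B$, and let $V_t=\operatorname{span}\{b_i:i\in A_t\setminus\{p_t\}\}$ for $1\le t\le T$. Let $P_t$ be the orthogonal projection onto $V_t$. Every exact minimizer has the same image
\[
g_t:=Bu_t=(I-P_t)b_{p_t}.
\]
For $s\le T$, define
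\[
d_s=(P_{s-1}-P_s)b_{p_s},\qquad w_s=\norm{d_s}^2,\qquad \nu_s=\min\{t>s:p_s\notin A_t\}.
\]
For $s>T$, put $d_s=0$, $w_s=0$ and $\nu_s=s$. Then $d_s$ is $\F_s$-measurable and $\nu_s\le n+1$ is a stopping time. The relation $s\le t<\nu_s$ says that $s\le t$ are iterations of the same phase. The next lemma restates the phase geometry of \citet{hssz} in the form we need.

\begin{lemma}\label{lem:geom}
On every run, the vectors $d_s$ are pairwise orthogonal, $\sum_sw_s\le r$, and for each $t\le T$,
\begin{equation}\label{eq:overlap}
\sum_{s:\,s\le t<\nu_s}d_s=g_t,\qquad \sum_{s:\,s\le t<\nu_s}w_s\le1 .
\end{equation}
\end{lemma}

\paragraph{Bounding the error.}
For $i\in A_t$, let $c_{t,i}=b_i$ if $i\ne p_t$, and let $c_{t,p_t}=b_{p_t}-g_t=P_tb_{p_t}$. These vectors are $\F_t$-measurable and have norm at most one. Summing (M4) gives
\begin{equation}\label{eq:split}
D=\underbrace{\sum_t\Delta_tg_t}_{D_1}
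+\underbrace{\sum_t\hat\delta_tB(\hat u_t-u_t)}_{D_2}
+\underbrace{\sum_t\sum_{i\in A_t}\xi_t(i)c_{t,i}}_{D_3}
+\underbrace{\sum_t\sum_{i\in A_t}\beta_t(i)c_{t,i}}_{D_4}.
\end{equation}
We bound how far a change of measure can move the mean of each term. Call a probability measure $Q$ a \emph{tilt} if its density $Z$ with respect to the law of the walk is $\F_{n+1}$-measurable and bounded away from $0$ and $\infty$. Its relative entropy is $H=\E_Q\log Z\ge0$. The main estimate concerns $D_1$.

\begin{lemma}\label{lem:key}
Every tilt $Q$ satisfies $\norm{\E_QD_1}\le\sqrt{2H}+2\min\{n\rho,\sqrt{2n\rho},\sqrt r\}$.
\end{lemma}

Here is the idea. By \eqref{eq:overlap}, $D_1$ is an orthogonal sum of the $d_s$, and the coefficient of $d_s$ is the displacement of the pivot from time $s$ to the end of its phase. Under $Q$, that displacement can acquire a mean in two ways: $Q$ can spend entropy during $[s,\nu_s)$, or the errors can push the pivot by $\rho$ per iteration. The second part of \eqref{eq:overlap} says that each iteration is charged with total weight at most one. Hence all phases share one entropy budget $H$ and one time budget $n$. In contrast, the proof of Theorem~\ref{thm:old} charges $n$ iterations of drift to each of up to $n$ phases.

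One difficulty is that the length of a phase is random, and its distribution changes under $Q$. We therefore need a form of Hoeffding's lemma that pays for the \emph{realized} length and still has the sharp quadratic constant. This is Lemma~\ref{lem:stopped}. The full argument is in Appendix~\ref{sec:proofs}.

\section{Conclusion}

We have determined, up to universal constants, how much bounded errors can degrade the Gram-Schmidt Walk. Solver errors and sampling errors may each be larger by a factor of $\sqrt n$ than was previously known to be safe. Quadratic accumulation of update error does occur under round-to-nearest, and stochastic rounding avoids it. These are worst-case statements, and some of our constructions use a nonzero starting point. We have not optimized the dependence on $\tau$ or the solver constant $C_{\mathrm{LS}}$, and we treat stochastic rounding as an exact primitive.

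\subsection*{Reproducibility statement}
The results are theoretical, and no experiments were run. The appendices contain the proofs.

\newpage
\appendix

\noindent\textbf{Outline of the Appendix}
\begin{itemize}[itemsep=1pt]
\item Appendix~\ref{sec:aux} proves the stopped Hoeffding lemma and records the entropy inequality.
\item Appendix~\ref{sec:proofs} proves Lemmas~\ref{lem:geom} and~\ref{lem:key}, Theorem~\ref{thm:main} and Corollary~\ref{cor:impl}.
\item Appendix~\ref{sec:lower} gives the lower bound constructions and proves Theorems~\ref{thm:tight} and~\ref{thm:bits}.
\end{itemize}

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Hoeffding's lemma with drift]\label{lem:stopped}
Let $(X_t)_{t\ge s}$ be an adapted process in $[-1,1]$, and let $\nu\ge s$ be a bounded stopping time. Suppose that $|\E[X_{t+1}-X_t\mid\F_t]|\le\rho$ on the event $\{t<\nu\}$. Then for every real $\theta$,
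\[
\E\bigl[\exp\bigl(\theta(X_\nu-X_s)-4|\theta|\rho(\nu-s)\bigr)\bigm|\F_s\bigr]\le e^{\theta^2/2}.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $\theta>0$. For $y\in[-1,1]$ define
\[
\kappa=\min\Bigl\{\frac{e^{2\theta}-1}{2},\,4\theta\Bigr\},\qquad
\phi(y)=1+\kappa(1+y),\qquad
\psi(y)=\log\phi(y)-\theta(1+y).
\]
We claim that $\max\psi-\min\psi\le\theta^2/2$.

Suppose first that $e^{2\theta}\le1+8\theta$. Then $\phi(y)=\frac{1-y}2+\frac{1+y}2e^{2\theta}$. So $\psi(y)=\log\E e^{\theta(W-\E W)}$ for a variable $W\in\{0,2\}$ with mean $1+y$. Jensen's inequality and Hoeffding's lemma give $0\le\psi\le\theta^2/2$.

Suppose next that $e^{2\theta}>1+8\theta$, so that $\kappa=4\theta$. Then $\theta>1$, because $e^{2\theta}-1-8\theta$ is convex and is nonpositive at $0$ and $1$. The function $\psi$ is concave, with $\psi(-1)=0$ and $\psi(1)=\log(1+8\theta)-2\theta<0$. Its minimum is therefore $\psi(1)$. Its maximum is at most
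\[
\max_{x\ge0}\bigl(\log(1+4x)-x\bigr)=\log4-\tfrac34<0.64 .
\]
It suffices to show that $f(\theta)=\theta^2/2-2\theta+\log(1+8\theta)$ is at least $0.64$ on $[1,\infty)$. We have $f'(\theta)=(8\theta^2-15\theta+6)/(1+8\theta)$, so the minimum on this interval is attained at $(15+\sqrt{33})/16$. Its value is $0.678\ldots$, which proves the claim.

The claim says that for all $x,y\in[-1,1]$,
\begin{equation}\label{eq:ratio}
e^{\theta(y-x)}\le e^{\theta^2/2}\,\phi(y)/\phi(x).
\end{equation}
Since $\phi$ is affine with slope $\kappa$ and $\phi\ge1$, on $\{t<\nu\}$ we have
\[
\E[\phi(X_{t+1})\mid\F_t]\le\phi(X_t)+\kappa\rho\le e^{4\theta\rho}\phi(X_t).
\]
Thus $\phi(X_t)e^{-4\theta\rho(t-s)}$, stopped at $\nu$, is a supermartingale, and $\E[\phi(X_\nu)e^{-4\theta\rho(\nu-s)}\mid\F_s]\le\phi(X_s)$. Now apply \eqref{eq:ratio} with $x=X_s$ and $y=X_\nu$.
\end{proof}

The next lemma is the standard entropy inequality, written between two times of a filtration.

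\begin{lemma}[Change of measure]\label{lem:entropy}
Let $Q$ be a tilt with density $Z$, and put $Z_t=\E[Z\mid\F_t]$. Let $\nu$ be a stopping time with $s\le\nu\le n+1$, and let $J=\E_Q[\log(Z_\nu/Z_s)\mid\F_s]$. Suppose that $Y$ and $U$ are bounded and $\F_\nu$-measurable, and that $\E[e^{\theta Y-|\theta|U}\mid\F_s]\le e^{c^2\theta^2/2}$ for all real $\theta$, where $c\ge0$. Then $J\ge0$ and
\[
\bigl|\E_Q[Y\mid\F_s]\bigr|\le c\sqrt{2J}+\E_Q[U\mid\F_s].
\]
The same statement holds without conditioning, with $H$ in place of $J$.
\end{lemma}

\begin{proof}
Let $R=Z_\nu/Z_s$. Every bounded $\F_\nu$-measurable $G$ satisfies $\E_Q[G\mid\F_s]=\E[GR\mid\F_s]$. By Jensen's inequality,
\[
e^{c^2\theta^2/2}\ge\E_Q\bigl[e^{\theta Y-|\theta|U}/R\bigm|\F_s\bigr]
\ge\exp\bigl(\theta\,\E_Q[Y\mid\F_s]-|\theta|\,\E_Q[U\mid\F_s]-J\bigr).
\]
Almost surely this holds for all rational $\theta$ at once. Taking $\theta=0$ gives $J\ge0$. Taking $\theta=\pm\lambda$ gives $|\E_Q[Y\mid\F_s]|\le\E_Q[U\mid\F_s]+J/\lambda+c^2\lambda/2$, and we take the infimum over rational $\lambda>0$. For the last statement, use $R=Z$ and ordinary expectations.
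\end{proof}

\section{Missing Proofs}\label{sec:proofs}

\subsection{Pivot Phase Analysis (Proofs of Lemmas~\ref{lem:geom} and~\ref{lem:key})}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
If iteration $s$ continues a phase, then $A_s\setminus\{p_s\}\subseteq A_{s-1}\setminus\{p_{s-1}\}$, and $d_s=g_s-g_{s-1}$. If it begins a phase, then either $s=1$ or $A_s\subseteq A_{s-1}\setminus\{p_{s-1}\}$. In this case $b_{p_s}\in V_{s-1}$, and $d_s=g_s$. Telescoping gives the first part of \eqref{eq:overlap}.

In both cases $V_s\subseteq V_{s-1}$, so $P_{s-1}-P_s$ is the orthogonal projection onto $V_{s-1}\cap V_s^\perp$. These subspaces of $V_0$ are pairwise orthogonal. Hence the $d_s$ are pairwise orthogonal, each has norm at most one, and at most $r$ of them are nonzero. Finally, the second sum in \eqref{eq:overlap} equals $\norm{g_t}^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
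Let $Y_s=\sum_{s\le t<\nu_s}\Delta_t$. For $s\le T$ this is $z_{\nu_s}(p_s)-z_s(p_s)$, and otherwise it is zero. With $Z_t=\E[Z\mid\F_t]$, define
\[
\mu_s=\E_Q[Y_s\mid\F_s],\qquad
\ell_s=\E_Q[\nu_s-s\mid\F_s],\qquad
H_s=\E_Q[\log(Z_{\nu_s}/Z_s)\mid\F_s].
\]

\emph{Step 1: reduction to scalars.} By \eqref{eq:overlap}, $D_1=\sum_sY_sd_s$. Since $d_s$ is $\F_s$-measurable, $\E_QD_1=\E_Q\sum_s\mu_sd_s$. Jensen's inequality and the orthogonality of the $d_s$ give
\begin{equation}\label{eq:scalar}
\norm{\E_QD_1}\le\Bigl(\E_Q\sum_sw_s\mu_s^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: a single phase.} By \eqref{eq:drift}, Lemma~\ref{lem:stopped} applies to $X_t=z_t(p_s)$ and $\nu=\nu_s$. (On $\{s>T\}$ take $X_t=0$.) Lemma~\ref{lem:entropy} with $U=4\rho(\nu_s-s)$ then gives
\[
|\mu_s|\le\sqrt{2H_s}+4\rho\ell_s .
\]
Also, given $\F_s$, the variable $Y_s$ lies in an interval of length $2$, and $|\E[Y_s\mid\F_s]|\le n\rho$ by \eqref{eq:drift}. Hoeffding's lemma and Lemma~\ref{lem:entropy} with $U=n\rho$ give $|\mu_s|\le\sqrt{2H_s}+n\rho$. Trivially $|\mu_s|\le2$. Together,
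\begin{equation}\label{eq:phase}
|\mu_s|\le\sqrt{2H_s}+\gamma_s,\qquad\text{where }\gamma_s=\min\{2,\,n\rho,\,4\rho\ell_s\}.
\end{equation}

\emph{Step 3: the two budgets.} Let $h_t=\E_Q[\log(Z_{t+1}/Z_t)\mid\F_t]$. With $R=Z_{t+1}/Z_t$ we have $\E[R\mid\F_t]=1$, so $h_t=\E[R\log R\mid\F_t]\ge0$ by Jensen's inequality. Likewise $\E_Q\log Z_1\ge0$, and so $\E_Q\sum_th_t=H-\E_Q\log Z_1\le H$. For $t\ge s$ the event $\{t<\nu_s\}$ lies in $\F_t$. The tower property therefore gives $H_s=\E_Q[\sum_{s\le t<\nu_s}h_t\mid\F_s]$. Since $w_s$ is $\F_s$-measurable, \eqref{eq:overlap} yields
\begin{align}
\E_Q\sum_sw_sH_s&=\E_Q\sum_th_t\sum_{s:\,s\le t<\nu_s}w_s\le H,\label{eq:budgetH}\\
\E_Q\sum_sw_s\ell_s&=\E_Q\sum_t\ \sum_{s:\,s\le t<\nu_s}w_s\le n.\label{eq:budgetT}
\end{align}

\emph{Step 4: summation.} We have both $\gamma_s^2\le\min\{2,n\rho\}\cdot4\rho\ell_s$ and $\gamma_s^2\le4$. By \eqref{eq:budgetT} and $\sum_sw_s\le r$,
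\[
\E_Q\sum_sw_s\gamma_s^2\le4\min\{n^2\rho^2,\,2n\rho,\,r\}.
\]
Insert \eqref{eq:phase} into \eqref{eq:scalar}. Minkowski's inequality and \eqref{eq:budgetH} give
\[
\norm{\E_QD_1}\le\Bigl(2\,\E_Q\sum_sw_sH_s\Bigr)^{1/2}+\Bigl(\E_Q\sum_sw_s\gamma_s^2\Bigr)^{1/2}
\le\sqrt{2H}+2\min\{n\rho,\sqrt{2n\rho},\sqrt r\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $v$, and let $Q$ have density $Z=e^{\inner{D,v}}/\E e^{\inner{D,v}}$. This is a tilt because $\norm D\le2n$. By the definition of $H$,
\begin{equation}\label{eq:gibbs}
\log\E e^{\inner{D,v}}=\E_Q\inner{D,v}-H.
\end{equation}
Lemma~\ref{lem:key} handles the first term of \eqref{eq:split}. We bound the other three.

Let $y_t=\inner{B(\hat u_t-u_t),v}$ and $\bar\delta_t=\E[\hat\delta_t\mid\F_t]$. Both are $\F_t$-measurable, with $|y_t|\le\els\norm v$ and $|\bar\delta_t|\le2\epr$. Given $\F_t$, the step $\hat\delta_t$ lies in an interval of length at most $2$. Applying Hoeffding's lemma at each iteration shows that $M=\sum_t(\hat\delta_t-\bar\delta_t)y_t$ satisfies $\E e^{\theta M}\le\exp(\frac12\theta^2n\els^2\norm v^2)$. Since $\inner{D_2,v}=M+\sum_t\bar\delta_ty_t$, Lemma~\ref{lem:entropy} gives
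\[
\E_Q\inner{D_2,v}\le\bigl(\sqrt n\,\els\sqrt{2H}+2n\epr\els\bigr)\norm v .
\]

Given $\F_t$ and $\hat\delta_t$, the sum $\sum_{i\in A_t}\xi_t(i)\inner{c_{t,i},v}$ has at most $n$ independent centered terms, each bounded by $\esr\norm v$. Applying Hoeffding's lemma at each iteration gives $\E e^{\theta\inner{D_3,v}}\le\exp(\frac12\theta^2n^2\esr^2\norm v^2)$. By Lemma~\ref{lem:entropy},
\[
\E_Q\inner{D_3,v}\le n\esr\sqrt{2H}\,\norm v .
\]

Finally, $\norm{D_4}\le\Lambda$ on every run. Adding the four bounds, \eqref{eq:gibbs} is at most
\[
\sigma\norm v\sqrt{2H}-H+a\norm v\le\tfrac12\sigma^2\norm v^2+a\norm v .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:old}
One may use $\norm{D_2}\le2n\els$ in this proof instead. The theorem then holds with $\sigma=1+n\esr$, and with $2n\els$ in place of $2n\epr\els$ in $a$. This version implies Theorem~\ref{thm:old} for $n\ge4$, since then $2n\rho\le n^{3/2}\rho$.
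\end{remark}

\subsection{Choosing Constants}\label{sec:constants}

We quote two numerical estimates.

\begin{fact}[\citealp{abc}, Lemmas B.3 and B.4]\label{fact:num}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Evaluate $\hat\delta_t^-/(\hat\delta_t^++\hat\delta_t^-)$ with round-to-nearest, clip it to $[0,1]$, truncate it to $b$ binary places, and draw the branch from $b$ fair bits. Then one may take $\epr=2\ur/(1-2\ur)+2^{-b}$.
\item Suppose that the input has columns in the unit ball, full column rank, and condition number $\kappa$. If the solver has backward error $\eta$ and $\eta\kappa\le\frac12$, then one may take $\els=6\eta\kappa$.
\end{enumerate}
\end{fact}

\textbf{The implementation.} Let $\lambda$ be a power of two with $\tau/8<\lambda^2\le\tau/2$. We run the walk on
\[
\widetilde B=\frac1{\sqrt{1+\lambda^2}}\begin{bmatrix}B\\ \lambda I_n\end{bmatrix},
\]
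an augmentation that \citet{hssz} introduced for statistical robustness. The scalar factor affects neither the directions nor the backward error, so it is never computed. Let $\RD$ denote rounding down. An iteration has three steps.
\begin{enumerate}[itemsep=1pt]
\item Obtain the active nonpivot entries of $\hat u_t$ from the solver. Set its pivot entry to one and its frozen entries to zero.
\item For each sign $\varsigma$ and each $i$ with $\hat u_t(i)\ne0$, let $f_i=\operatorname{sgn}(\varsigma\hat u_t(i))$ and compute $q_i=\RD\bigl(\RD(1-f_iz_t(i))/|\hat u_t(i)|\bigr)$. Set $\hat\delta_t^\varsigma=\min_iq_i$. Draw the branch as in Fact~\ref{fact:num}(i) with $b=L$, and let $i^*$ be a minimizing index for that branch.
\item Compute $x(i)=\SR\bigl(z_t(i)+\SR(\hat\delta_t\hat u_t(i))\bigr)$ for every $i$. To obtain $z_{t+1}$, clip $x$ to the cube and set coordinate $i^*$ to $f_{i^*}$.
\end{enumerate}
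Steps 2 and 3 are those of \citet[Lemma B.6]{abc}, with stochastic rounding in Step 3. With this change, a coordinate receives a biased error only once, at the moment when it freezes.

\begin{lemma}\label{lem:impl}
The implementation satisfies (M1), (M3) and (M4) with $\epr=5\ur$, $\esr=8\ur$, $\eit=16\ur$ and $\Lambda=16n\ur$.
\end{lemma}

\begin{proof}
Each $q_i$ equals the exact ratio $(1-f_iz_t(i))/|\hat u_t(i)|>0$ times a factor in $[(1-2\ur)^2,1]$. Hence $y=z_t+\hat\delta_t\hat u_t$ lies in the cube, and
\[
|y(i^*)-f_{i^*}|\le2\bigl(1-(1-2\ur)^2\bigr)\le8\ur .
\]
Taking $i=p_t$ gives the endpoint bounds in (M3). The value of $\epr$ follows from Fact~\ref{fact:num}(i) and $\ur\le\frac14$. Frozen coordinates do not move and $i^*$ freezes, so (M1) holds.

Put $\xi_t=x-y$ and $\beta_t=z_{t+1}-x$. Given $\F_t$ and $\hat\delta_t$, the entries of $\xi_t$ are independent and centered. The inner rounding has an argument of absolute value at most $2$, so it errs by at most $4\ur$. The outer one has an argument of absolute value at most $1+4\ur\le2$, so it does too. Thus $\norm{\xi_t}_\infty\le8\ur$.

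Clipping moves $x(i)$ by at most $|\xi_t(i)|$, because $y$ lies in the cube. Also $|\beta_t(i^*)|\le8\ur+|\xi_t(i^*)|$. So $\norm{\beta_t}_\infty\le16\ur$. If $\beta_t(i)\ne0$, then coordinate $i$ freezes at iteration $t$. This happens at most once for each $i$, so $\sum_t\norm{\beta_t}_1\le16n\ur$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:impl}]
The matrix $\widetilde B$ has columns in the unit ball and full column rank. Since $\norm B^2\le n$, its condition number satisfies $\kappa^2\le(n+\lambda^2)/\lambda^2\le9n/\tau$. So $\eta\kappa\le\tau/(24\sqrt n)$, and (M2) holds with $\els=\tau/(4\sqrt n)$ by Fact~\ref{fact:num}(ii). The choice of $L$ gives $n\ur\le\tau/128$, and Lemma~\ref{lem:impl} gives $\rho=26\ur$. Theorem~\ref{thm:main} therefore applies to $\widetilde B(z-z_0)$ with
\[
\sigma\le1+\frac\tau4+8n\ur\le1+\frac{5\tau}{16},\qquad
a\le52n\ur+3n\ur+16n\ur\le\frac{71\tau}{128}.
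\]
Now $\inner{D,v}=\inner{\widetilde B(z-z_0),\tilde v}$ for $\tilde v=\sqrt{1+\lambda^2}\,(v,0)$, and $\norm{\tilde v}\le(1+\tau/4)\norm v$. The result follows from $(1+\tau/4)\sigma\le1+\tau$ and $(1+\tau/4)a\le\tau$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All walks in this section draw their pivots uniformly at random.

\subsection{Bounded Errors (Proof of Theorem~\ref{thm:tight})}

Sampling error can move a pivot by a constant if its phase lasts about $1/\epr$ iterations. There is time for about $n\epr$ such phases, and the first construction makes them act in orthogonal directions.

\begin{lemma}[Sampling error]\label{lem:lbpr}
For all $m,n\ge1$ and $\epr\in(0,1]$, there is an instance in the bounded-error model with $\els=\eit=0$ and
\[
\norm{\E D}\ge\tfrac1{16}\min\{n\epr,\sqrt{n\epr},\sqrt m\}.
\]
If $m\ge n$, there is one of full column rank that attains half of this bound.
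\end{lemma}

\begin{proof}
Write $\varepsilon=\epr$. Let $k=\min\{m,\lceil n\varepsilon\rceil\}\le n$ and $q=\lfloor n/k\rfloor\ge n/(2k)$. Form $k$ blocks of $q$ coordinates. Any remaining coordinates start frozen and have zero columns. Block $i$ has one \emph{leader}, with column $e_i$ and starting value $0$. It also has $q-1$ \emph{helpers}, with zero columns and starting values $-j/q$ for $1\le j<q$. Thus $D(i)$ is the final value of the $i$th leader.

When the pivot is a helper, let the direction be its coordinate vector, and use the exact probabilities. When the pivot is a leader, let the direction be $1$ on the active coordinates of its block and $0$ elsewhere, and multiply the probability of the negative branch by $1-\varepsilon$. Both directions are exact minimizers, and each probability changes by at most $\varepsilon$. Endpoints and updates are exact.

Fix a block. Until its leader is chosen, each pivot in the block is uniform among the active coordinates of the block and moves only itself. So the number $J$ of active coordinates in the block at the moment the leader is chosen is uniform on $[q]$.

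During the leader's phase these $J$ coordinates move together. Their values are distinct, and the leader's is the largest. A positive branch freezes the leader at $+1$. A negative branch freezes only the smallest active coordinate of the block. Hence the leader ends at $-1$ exactly when $J$ consecutive branches are negative. With exact probabilities this event has probability $\frac12$, since the leader is then a martingale started at $0$. With ours it has probability $\frac12(1-\varepsilon)^J$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we get
\[
\E[D(i)\mid J]=1-(1-\varepsilon)^J\ge\tfrac12\min\{1,\varepsilon J\}\ge\frac J{2q}\min\{1,\varepsilon q\}.
\]
Since $\E J\ge q/2$, it follows that $\norm{\E D}\ge\frac18\sqrt k\min\{1,n\varepsilon/k\}$. If $n\varepsilon\le1$, then $k=1$ and this equals $n\varepsilon/8$. Otherwise $k\le2n\varepsilon$, and it is at least $\sqrt k/16\ge\min\{\sqrt m,\sqrt{n\varepsilon}\}/16$.

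Now let $m\ge n$, and give each coordinate its own standard basis vector. In a block, call these $f_0$ for the leader and $f_1,\dots,f_{q-1}$ for the helpers. For small $\lambda>0$, give helper $j$ the column $\lambda f_j$, and give the leader the column
\[
cf_0-\lambda(f_1+\dots+f_{q-1}),\qquad c=\sqrt{1-(q-1)\lambda^2}.
\]
The initially frozen coordinates get their basis vectors as columns. This matrix has full column rank, and its blocks are orthogonal. The exact direction of a leader is the one used above. So is that of a helper whose leader is frozen. For a helper whose leader is active, with $h$ helpers of the block frozen, the direction has a common value $y$ on the other active coordinates of the block. This value minimizes $c^2y^2+\lambda^2(1-y)^2+h\lambda^2y^2$, so $y=\lambda^2/(c^2+(h+1)\lambda^2)$. Thus all directions converge to those above as $\lambda\to0$.

Perturb the probabilities by the same rule. The walk above has a finite tree of pivot and branch choices, and every branch freezes exactly one coordinate while the others stay strictly inside $(-1,1)$. By induction down this tree, for small $\lambda$ each branch freezes the same coordinate with the same sign, and the states and probabilities converge as $\lambda\to0$. Hence $\norm{\E D}$ converges to its value above.
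\end{proof}

The second construction extends that of \citet[Theorem 2.4]{abc} by perturbing the directions and the probabilities as well as the updates.

\begin{lemma}[Solver and update errors]\label{lem:lbls}
Let $m\ge1$, $n\ge8$ and $\epr,\els,\eit\in[0,1]$. In the bounded-error model there is an instance with $\norm{\E D}=\Omega(n\epr\els+\min\{n^2\eit,n\})$, and an instance with $\norm D_{\psi_2}=\Omega(\sqrt n\,\els)$. If $m>n$, both may be taken to have full column rank.
\end{lemma}

\begin{proof}
Take $B=(1,\dots,1)$, to which zero rows may be added, and $z_0=0$. Let $N=\lfloor n/4\rfloor\ge n/8$, $\alpha=\min\{\eit,1/(8n)\}$ and $\pi=\epr/8$. In each iteration $t\le N$, set
\[
\hat u_t(j)=-\frac{1-\els}{n-t},\qquad\beta_t(j)=\alpha\qquad\text{for }j\in A_t\setminus\{p_t\}.
\]
The other entries of $\beta_t$ are zero. Use the exact endpoints for $\hat u_t$, and add $\pi$ to the probability of the positive branch. After iteration $N$, run the exact walk.

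We check by induction that each of the first $N$ iterations freezes only its pivot. If this holds before iteration $t$, then there are $n-t$ active nonpivots. After either step that takes the pivot to $\pm1$, with or without $\beta_t$, each of them has absolute value at most
\[
N\Bigl(\frac2{n-N}+\alpha\Bigr)\le\frac23+\frac1{32}<\frac34 .
\]
This completes the induction. It also shows that $x_t=z_t(p_t)$ has $|x_t|\le\frac34$, so the probability $(1+x_t)/2+\pi$ is at most one. Since $Bu_t=0$ and $B\hat u_t=\els$, the walk obeys the model.

For $t\le N$ we have $\E[\hat\delta_t\mid\F_t]=2\pi$, and the later increments are centered. Therefore
\[
\E D=2\pi N\els+\alpha\sum_{t\le N}(n-t)\ge\frac{n\epr\els}{32}+\frac3{256}\min\{n^2\eit,n\}.
\]
For the second instance take $\alpha=\pi=0$. Then $Bz_t$ is a martingale, and
\[
\E D^2\ge\els^2\sum_{t\le N}\E(1-x_t^2)\ge\tfrac7{16}N\els^2 .
\]

If $m>n$, use the columns $b_i=(e_i+e_{n+1})/\sqrt2$ of \citet{abc}. Here $2\norm{Bu}^2=\norm u^2+(\sum_ju(j))^2$, so the exact direction has $u_t(j)=-1/(n-t+1)$ on the active nonpivots. Let $\hat u_t(j)=u_t(j)+\els/(n-t)$ on these coordinates. Then
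\[
|\hat u_t(j)|\le\frac1{n-t},\qquad\norm{B(\hat u_t-u_t)}\le\els,\qquad\inner{B\hat u_t,e_{n+1}}\ge\frac{\els}{\sqrt2}.
\]
So the induction is unchanged, and both lower bounds hold for $\sqrt2\inner{D,e_{n+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
If $n^2\eit>n$, the upper bounds follow from $\norm D\le2n$. Otherwise apply Theorem~\ref{thm:main} with $r\le m$. The function $x\mapsto\min\{x,\sqrt{2x},\sqrt m\}$ is $1$-Lipschitz on $[0,\infty)$, so
\[
a\le4\min\{n\epr,\sqrt{n\epr},\sqrt m\}+2n\eit+2n\epr\els+\tfrac12n(n+1)\eit=O(\Phi).
\]
Both upper bounds follow from $\norm{\E D}\le a$ and Fact~\ref{fact:orlicz}.

For the lower bounds it is enough to attain each term separately. Since $\norm D_{\psi_2}\ge\norm{\E D}$, Lemmas~\ref{lem:lbpr} and~\ref{lem:lbls} give every term except the constant. For that one, take any matrix with $\norm{b_1}=1$ and start at $(0,1,\dots,1)$, so that $D=\pm b_1$.
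\end{proof}

\subsection{Rounding Modes (Proof of Theorem~\ref{thm:bits})}

All matrices in this subsection have one row. The direction of least norm is then
\begin{equation}\label{eq:minnorm}
u_t(j)=-\frac{b_{p_t}b_j}{W_t}\quad\text{for }j\in A_t\setminus\{p_t\},\qquad
W_t=\sum_{j\in A_t\setminus\{p_t\}}b_j^2,
\end{equation}
provided that $W_t>0$, and it satisfies $Bu_t=0$. We will use the following \emph{restart property}: once a pivot has frozen, the rest of the run is a rounded walk started from the current point.

\begin{lemma}[Round-to-nearest]\label{lem:rn}
Consider the rounded walk with round-to-nearest.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item With $K=\lfloor\min\{n,2^L\}/1000\rfloor$, some instance has $|\E D|\ge K^2\ur$.
\item If $n\ge2^{L+4}$, some instance has $\E D^2\ge\frac7{64}\lfloor n/2\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $K\ge1$. Take $100K$ \emph{heavy} coordinates with $b_j=1$, and $900K$ \emph{light} coordinates with $b_j=\gamma:=50K\ur\le\frac1{20}$. These all start at $\frac34$. Any other coordinates start frozen.

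We claim that each of the first $K$ iterations freezes only its pivot, and leaves the active coordinates within $\frac1{40}$ of $\frac34$. If this holds before iteration $t\le K$, then at least $99K$ heavy nonpivots are active, and $99K\le W_t\le103K$. By \eqref{eq:minnorm}, a nonpivot moves by at most $2/(99K)+\ur/2$ in one iteration, on either branch and including rounding. Its total movement is at most $\frac2{99}+\frac1{2000}<\frac1{40}$. The claim follows by induction.

Fix $t\le K$, and let $x=z_t(p_t)\in[0.725,0.775]$. Suppose that the pivot is light. Each active heavy coordinate $j$ has $-u_t(j)=\gamma/W_t\in[0.48\ur,0.51\ur]$.
\begin{itemize}[itemsep=1pt]
\item On the positive branch, the step has length $1-x\le0.275$. Coordinate $j$ moves by less than $\ur/2$, and is rounded back to where it was.
\item On the negative branch, the step has length $1+x\in[1.725,1.775]$. Coordinate $j$ moves up by an amount in $[0.8\ur,\ur]$, which is rounded to $\ur$.
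\end{itemize}
The negative branch has probability $(1-x)/2>\frac19$. Light nonpivots move by at most $2\gamma\cdot0.51\ur<\ur/2$ and are rounded back. The displacement of the pivot is centered. So the conditional mean of $B(z_{t+1}-z_t)$ is at least $99K\ur/9=11K\ur$.

Suppose instead that the pivot is heavy. Since $Bu_t=0$, only rounding changes $Bz_t$, and it does so by at most $(100K+900K\gamma)\ur/2\le73K\ur$. Each of these iterations draws a new pivot, which is heavy with conditional probability at most $100/999<0.101$. As $0.899\cdot11-0.101\cdot73>2$, we obtain
\[
\E B(z_{K+1}-z_0)\ge2K^2\ur .
\]

Later rounding errors might cancel this drift, but then a later state is itself a bad starting point. Indeed, let $F(y)$ be the value of $\E D$ for the rounded walk on $B$ started at $y$. By the restart property, $F(z_0)-\E F(z_{K+1})\ge2K^2\ur$. So $|F(y)|\ge K^2\ur$ for $y=z_0$ or for some possible value $y$ of $z_{K+1}$. All of these points are representable.

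(ii) Take $B=(1,\dots,1)$, start every coordinate at $\frac34$, and let $N=\lfloor n/2\rfloor$. In each of the first $N$ iterations, every nonpivot moves by at most $4/n\le\ur/4$ and is rounded back. Hence $B(z_{N+1}-z_0)$ is a sum of $N$ independent centered variables of variance $\frac7{16}$. It equals $B(z-z_0)-B(z-z_{N+1})$, so one of these two terms has second moment at least $7N/64$. In the second case, the restart property supplies the required starting point.
\end{proof}

\begin{lemma}[Stochastic rounding]\label{lem:sr}
If $n\ge2^{L+4}$, the rounded walk with stochastic rounding has $\E D^2\ge n\ur/1056$ on some instance.
\end{lemma}

\begin{proof}
Take $B=(1,\dots,1)$ and start every coordinate at $\frac34$. The process $z_t$ is a martingale. Let $S_t$ be the sum of the variances of the rounding errors of iteration $t$, given $\F_t$ and $\delta_t$. These errors are conditionally independent and centered, so $\E D^2\ge\E\sum_tS_t$.

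Let $\nu\le T+1$ be the first time at which fewer than $n/2$ coordinates lie in $(\frac12,1)$. Then $\norm{z_\nu-z_0}^2\ge n/32$. Let $t<\nu$, and let $k\le n$ be the number of active nonpivots. At least $n/2-1\ge n/4$ of them lie in $(\frac12,1)$. Before rounding, each of these moves from a representable number by $y=|\delta_t|/k\le8/n\le\ur/2$. Its rounding error therefore has variance $y(\ur-y)\ge y\ur/2$. Thus $S_t\ge|\delta_t|\ur/8$, and
\[
\E\bigl[\norm{z_{t+1}-z_t}^2\bigm|\F_t,\delta_t\bigr]=\delta_t^2\Bigl(1+\frac1k\Bigr)+S_t\le4|\delta_t|+S_t\le\frac{33S_t}{\ur}.
\]
By the orthogonality of martingale increments,
\[
\frac n{32}\le\E\norm{z_\nu-z_0}^2\le\frac{33}{\ur}\,\E\sum_{t<\nu}S_t\le\frac{33}{\ur}\,\E D^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Both rounding modes preserve $[-1,1]$ and fix $\pm1$, so the rounded walk obeys our model with $\epr=\els=0$. Under round-to-nearest we may take $\eit=\ur/2$ and $\esr=0$. Under stochastic rounding we may take $\eit=\Lambda=0$ and $\esr=\ur$. Theorem~\ref{thm:main} and Fact~\ref{fact:orlicz} bound $\norm D_{\psi_2}$ by $O(1+n^2\ur)$ and $O(1+n\ur)$, respectively. This proves sufficiency.

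Conversely, suppose that the supremum stays bounded. Under round-to-nearest, Lemma~\ref{lem:rn}(ii) forces $2^L>n/16$ for all large $n$. Then $K\ge\lfloor n/16000\rfloor$ in Lemma~\ref{lem:rn}(i), and so $n^2\ur=O(1)$. Under stochastic rounding, for each $n$ either $n\ur<16$ or Lemma~\ref{lem:sr} applies, and so $n\ur=O(1)$.
\end{proof}

\end{document}
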